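# On the Exact Worst Case of Semi-Relaxed Sinkhorn for Marginal Constraint and OT Distance Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukunaga and Kasai gave upper bounds on the functional value gap, the marginal constraint gap and the OT distance gap of the semi-relaxed Sinkhorn (SR–Sinkhorn) algorithm. This paper shows how far those bounds can be improved. In the small-error regime, we determine the worst-case marginal constraint gap with its leading constant. We do the same for the OT distance gap from an arbitrary start, outside one window of parameters. For costs in $[0,L]$, optimally tuned SR–Sinkhorn needs $(c_*+o(1))L^2\log n/\epsilon^2$ sweeps to reach OT distance gap $\epsilon$ from every start, where $c_*\approx0.722$. For the standard Sinkhorn algorithm the constant is exactly $4$. From the zero start, the two constants are at most $0.614$ and exactly $2$. Relaxing a marginal therefore improves the worst case of Sinkhorn on the *unrelaxed* problem, but only by a constant factor. The instances that are extremal for Sinkhorn imitate a counter-current heat exchanger.

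## 1 Introduction

A standard way to approximate optimal transport (OT) is to run the Sinkhorn algorithm [1] and round the output to a feasible matrix [2]. For $n$ points and costs in $[0,L]$, accuracy $\epsilon$ is reached in $O(L^2\log n/\epsilon^2)$ sweeps [3], and a recent general analysis gives the same order [4]. Other methods have a better dependence on $\epsilon$ [5], but Sinkhorn remains widely used. Semi-relaxed OT (SROT) replaces one marginal constraint by a KL penalty of weight $\tau$. With entropy weight $\eta$, it is solved by SR–Sinkhorn [6]. The analyses in [6, 7, 8] rest on the contraction factor $\tau/(\tau+\eta)$.

Fukunaga and Kasai [7] asked what the relaxation does to the original problem. They bounded the violation of the relaxed constraint and the excess cost of the rounded iterate. Their choice of $\tau$, of order $nL^2/\epsilon$, yields $\tilde O(nL^2/\epsilon^2)$ sweeps for OT. This leaves open the true size of the gaps, and whether relaxation hurts or helps.

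**Our contributions.** The answers depend on the number $k$ of sweeps through $x=(\tau/(\tau+\eta))^k$ and $\theta=\tau(1-x)$.

**(i) Functional value gap.** The iteration bounds of [6] and [7, Theorem 4.1] are linear in $\tau$. For $\tau\ge L^2/\epsilon$, short of exponentially large values, we show that the true order is $L\sqrt\tau\,\epsilon^{-3/2}\log n$. The upper bound adapts the dual recursion of [3, 9].

**(ii) Marginal constraint gap.** For Sinkhorn, upper bounds of order $1/k$ are known [3, 9, 10], as are slow examples for matrix scaling [11, 12]. For SR–Sinkhorn, the bound of [7, Theorem 4.9] becomes informative only after about $\tau/\eta$ sweeps. We show that the worst $\ell_1$ gap is $(1+o(1))L/(2\theta)$ from the zero start, and $1+x$ times this from an arbitrary start.

**(iii) OT distance gap.** The relaxation term in [7, Theorem 4.11] is at least $2nL^2/\tau$ when $\|C\|_\infty=L$. Chizat [13] identified a relaxation error of order $1/\tau$ for exact minimizers. We show that the sharp term at convergence is $L^2/(16\tau)$, and we treat finite $k$. This gives the constants in the abstract. We know of no earlier determination of these constants, even for standard Sinkhorn.

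Section 2 fixes notation and Section 3 describes the algorithm. Section 4 derives the results from five lemmas, which are proved in the supplementary sections. Section 5 evaluates the constants.

## 2 Preliminaries

Operations on vectors are entrywise, and $\operatorname{osc}u=\max_iu_i-\min_iu_i$. For probability vectors, $\mathrm{KL}(p,q)=\langle p,\log(p/q)\rangle$. An *instance* consists of positive probability vectors $a,b$, each with at most $n$ entries ($n\ge2$), and a cost matrix $C$ with entries in $[0,L]$. A *plan* is a nonnegative matrix with column sums $b$. The symbols $\operatorname{Cov}$, $\operatorname{Var}$ and $\operatorname{sd}$ refer to the distribution $a$.

### 2.1 Optimal transport

Let $\mathrm{OT}$ be the least cost $\langle C,T\rangle$ of a plan with $T\mathbf 1=a$. On a plan with row sums $p$, the rounding of [2, Algorithm 2] multiplies row $i$ by $\min\{1,a_i/p_i\}$. It then adds $rc^\top/\|r\|_1$, where $r$ and $c$ are the row and column deficits; nothing is added if $r=0$. The output $Y$ is feasible and continuous in $T$. The added mass is $\|p-a\|_1/2$, so

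$$\langle C,Y-T\rangle\le \tfrac L2\|p-a\|_1. \tag{1}$$

### 2.2 Semi-relaxed optimal transport

SROT minimizes $f(T)=\langle C,T\rangle+\tau\,\mathrm{KL}(T\mathbf 1,a)$ over plans. We denote a minimizer by $\hat T$.

## 3 SR–Sinkhorn algorithm

Let $\eta>0$, $\tau\in(0,\infty]$, $\rho=\tau/(\tau+\eta)$ and $h=1-\rho$. The case $\tau=\infty$, $\rho=1$ is standard Sinkhorn. The algorithm starts from a column potential $v=v^{(0)}$, and each *sweep* computes

$$\phi_i=-\eta\log\sum_je^{(v_j-C_{ij})/\eta},\qquad u=\rho(\eta\log a+\phi),\qquad v_j=\eta\log b_j-\eta\log\sum_ie^{(u_i-C_{ij})/\eta}.$$

Sweeps are numbered from $0$. Sweep $k$ produces $\phi_k$, $u_k$ and $T_k=T(u_k)$, where

$$T(u)_{ij}=b_j\frac{e^{(u_i-C_{ij})/\eta}}{\sum_{i'}e^{(u_{i'}-C_{i'j})/\eta}},\qquad p(u)=T(u)\mathbf 1 .$$

Write $p_k=p(u_k)$, and let $Y_k$ be the rounding of $T_k$. For $v^{(0)}=0$, the plan $T_k$ is the iterate $\mathbf T^{(2k+2)}$ of [7].

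We have $\operatorname{osc}\phi_k\le L$ and

$$u_{k+1}=\rho S(u_k),\qquad S(u)=u+\eta\log(a/p(u)).$$

The sweep formulas show that $S$ preserves order and commutes with adding constants. Hence $S$ is nonexpansive for $\operatorname{osc}$, and for $l\le k$,

$$\operatorname{osc}(\phi_k-\phi_l)\le\rho^l\operatorname{osc}(\phi_{k-l}-\phi_0)\le2L\rho^l. \tag{2}$$

Suppose $v^{(0)}=0$. Any $v$ normalized by $\max_j v_j=0$ gives a vector $\phi$ with $-\eta\log n\le\phi_0\le\phi\le L$. For this start, therefore,

$$\operatorname{osc}(\phi_k-\phi_l)\le L+\eta\log n. \tag{3}$$

The plan $T(u)$ minimizes $\langle C,T\rangle-\langle u,T\mathbf 1\rangle+\eta\sum T_{ij}\log(T_{ij}/b_j)$ over plans, and the last sum lies in $[-\log n,0]$. Thus every plan $T$ satisfies

$$\langle C,T_k-T\rangle\le\eta\log n+\langle u_k,p_k-T\mathbf 1\rangle. \tag{4}$$

For finite $\tau$, let $q_k$ be the probability vector proportional to $ae^{-u_k/\tau}=a^\rho e^{-\rho\phi_k/\tau}$. Finally, for $k\ge1$ put

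$$x=\rho^k,\qquad\theta=\eta(\rho+\dots+\rho^k)\le\min\{k\eta,\tau\}.$$

Then $\theta=\tau(1-x)$ for finite $\tau$, while $x=1$ and $\theta=k\eta$ for Sinkhorn.

## 4 Main results

**Definition 4.1 (worst-case gaps).** Fix $(n,L,\tau,\eta,k)$. Let $\mathcal F_s$, $\mathcal M_s$ and $\mathcal D_s$ be the suprema over instances of

$$f(T_k)-f(\hat T),\qquad\|p_k-a\|_1,\qquad\langle C,Y_k\rangle-\mathrm{OT},$$

respectively. For $s=0$ the start is $v^{(0)}=0$, as in [7]. For $s=1$ the supremum also runs over all starts. The first quantity requires $\tau<\infty$.

**Definition 4.2 (small-error regime).** A sequence of parameters satisfies (R) if

$$\theta/L\to\infty\qquad\text{and}\qquad(\eta/L)\log(n\theta/L)\to0 .$$

Asymptotic notation refers to such a sequence. Condition (R) places no restriction on $x$, and it allows $\tau=\infty$. Multiplying $C,v^{(0)},\tau,\eta$ by a common factor does not change the plans, so **all proofs take $L=1$**.

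### 4.1 Worst-case analysis of the functional value gap

**Theorem 4.3 (functional value gap).** If $\eta\le\tau<\infty$ and $k\ge2$, then

$$\mathcal F_s\le\eta\log n+32e^5\,\frac{\tau x^2L^2}{\theta^2}.$$

Under (R), if $n\to\infty$ and $\liminf x>0$, then

$$\mathcal F_s\ge(1-o(1))\Big(\eta\log n+\frac{\tau x^2L^2}{8\theta^2}\Big).$$

**Corollary 4.4 (square-root dependence on $\tau$).** Let $n\to\infty$, $\epsilon/L\to0$, $\tau\ge L^2/\epsilon$ and $\log(\tau/L)=o(L/\epsilon)$. The least $k$ for which some $\eta$ gives $\mathcal F_s\le\epsilon$ is $\Theta(L\sqrt\tau\,\epsilon^{-3/2}\log n)$.

The proofs use four lemmas, stated for $L=1$.

**Lemma 4.5 (decay of the residual).** For $\tau<\infty$ and integers $1\le N\le k/2$,
$$\mathrm{KL}(p_k,q_k)\le2\rho^{2k-4N-1}/(\eta N)^2 .$$

**Lemma 4.6 (slow instances).** Assume (R), and fix $s$ and a small $\delta>0$. Each bound below is eventually satisfied by some instance with a start of type $s$, costs in $[0,1-\delta]$, and size bounded in terms of $\delta$.

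(a) $\theta\|p_k-a\|_1\ge(1+sx)/2-O(\delta)$, with a $2\times2$ instance.

(b) $\theta(\langle C,Y_k\rangle-\mathrm{OT})\ge G_s(x)-O(\delta)$, where

$$G_s(x)=\max\Big\{\frac{(1+sx)^2}{16},\ \frac{(2+s)x-1}2\Big\}.$$

**Lemma 4.7 (adding the entropic error).** Let $n\to\infty$ and fix $\delta\in(0,1]$. Instances of bounded size with costs in $[0,1-\delta]$ can be enlarged to instances of size at most $n$, with costs in $[0,1]$ and the same type of start. The enlargement increases both the functional value gap and the OT distance gap by at least $(1-o(1))\min\{\delta,\eta\log n\}$.

**Lemma 4.8 (excluding other parameters).** Let $n\to\infty$ and $\epsilon\to0$. Suppose that $\mathcal D_s\le\epsilon$, or that $\mathcal F_s\le\epsilon$ and $\tau\to\infty$. Then $\eta\log n\le(1+o(1))\epsilon$ and $\theta\to\infty$.

*Proof of Theorem 4.3.* Up to a constant, $u_k=\tau\log(a/q_k)$. Hence (4) gives

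$$f(T_k)-f(\hat T)\le\eta\log n+\tau\,\mathrm{KL}(p_k,q_k)-\tau\,\mathrm{KL}(\hat T\mathbf 1,q_k).$$

Apply Lemma 4.5 with $N=\lfloor\min\{k/2,\tau/\eta\}\rfloor$. Then $\eta N\ge\theta/4$ and $\rho^{-4N-1}\le e^5$, which proves the upper bound.

For the lower bound, let $g=\|p_k-a\|_1\ge1/(2\tau)$ and $t=1/(2\tau g)$. The function $r\mapsto\mathrm{KL}(a+r(p_k-a),a)$ has derivative $0$ at $0$. Its second derivative is at least $g^2$ by Cauchy–Schwarz. Comparing $T_k$ with $tT_k+(1-t)Y_k$ and using (1), we get

$$f(T_k)-f(\hat T)\ge\frac{\tau g^2(1-t^2)}2-\frac{(1-t)g}2=\frac\tau2\Big(g-\frac1{2\tau}\Big)^2. \tag{5}$$

In Lemma 4.6(a), $g-1/(2\tau)\ge(x-O(\delta))/(2\theta)$. Apply Lemma 4.7 and let $\delta\to0$. ∎

*Proof of Corollary 4.4.* We have $\theta/x=\tau(\rho^{-k}-1)\ge k\eta$. The upper bound follows with $\eta=\epsilon/(2\log n)$.

Suppose instead that $\mathcal F_s\le\epsilon$ with $k=o(\sqrt\tau\epsilon^{-3/2}\log n)$ along a subsequence. Lemma 4.8 gives (R) and $\theta\le k\eta=o(\sqrt{\tau/\epsilon})=o(\tau)$. Thus $x\to1$, and Theorem 4.3 gives $\mathcal F_s/\epsilon\to\infty$, a contradiction. ∎

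### 4.2 Worst-case analysis of the marginal constraint gap

**Theorem 4.9 (exact marginal constraint gap).** Under (R),

$$\mathcal M_s=(1+sx+o(1))\frac L{2\theta}.$$

In the maximum norm, the worst case is asymptotically half of this.

The upper bound comes from the following estimate. It is modelled on Brézis's bound on the speed of a convex gradient flow [14].

**Lemma 4.10 (sharp estimate).** Assume (R), $L=1$ and $\tau<\infty$, and let $l_0=\lceil\sqrt\theta/\eta\rceil$. Uniformly over instances, starts and vectors $\psi$ with $\operatorname{osc}\psi\le2$,

$$\theta\langle\psi,p_k-a\rangle\le-(1-x)\operatorname{Cov}(\psi,\phi_k)+x\operatorname{sd}(\psi)\operatorname{sd}(\phi_k-\phi_{l_0})+o(1).$$

In upper bounds we may assume $\tau<\infty$. Indeed, for a fixed instance, start, $\eta$ and $k$, the quantities $T_k,Y_k,x,\theta$ are continuous at $\tau=\infty$.

*Proof of Theorem 4.9.* Take $\psi=\operatorname{sign}(p_k-a)$ and use $\operatorname{sd}\le\operatorname{osc}/2$. By (2) and (3), Lemma 4.10 gives

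$$\theta\|p_k-a\|_1\le\frac{1-x}2+\frac{(1+s)x}2+o(1).$$

Lemma 4.6(a) matches this bound. A vector with zero sum has $\|\cdot\|_\infty\le\frac12\|\cdot\|_1$, with equality in dimension two. ∎

**Remark.** At convergence the worst maximum-norm gap is asymptotic to $L/(4\tau)$. The leading stationary term $L/\tau$ of [7, Theorem 4.9] can thus be improved by a factor of four and no more.

### 4.3 Worst-case analysis of the OT distance gap

Define

$$\bar G_1(x)=\begin{cases}\frac{(1+x)^2}{16}+\frac{3x-1}4,&\frac13<x<\frac12,\\[2pt] G_1(x),&\text{otherwise},\end{cases}\qquad\bar G_0(x)=\begin{cases}\frac1{16(1-x)},&x<\frac34,\\[2pt] G_0(x),&x\ge\frac34.\end{cases}$$

**Theorem 4.11 (OT distance gap).** Under (R), with $n\to\infty$ for the first inequality,

$$(1-o(1))\Big(\eta\log n+G_s(x)\frac{L^2}\theta\Big)\le\mathcal D_s\le\eta\log n+(\bar G_s(x)+o(1))\frac{L^2}\theta .$$

For $s=1$ the bounds match outside $1/3<x<1/2$. For $s=0$ they match when $x\to0$ or $x\ge3/4$. Everywhere, $\bar G_1\le\frac32G_1$ and $\bar G_0\le\frac{16}7G_0$.

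**Corollary 4.12 (leading constants).** Let $K_s^{\rm SR}$ be the least $k\ge1$ for which some $(\tau,\eta)$ gives $\mathcal D_s\le\epsilon$. Define $K_s^{\rm Sink}$ likewise, with $\tau=\infty$. Let $n\to\infty$ and $\epsilon/L\to0$, at any relative speed, and put $K=L^2\log n/\epsilon^2$. Then

$$\frac{K_1^{\rm Sink}}K\to4,\qquad\frac{K_1^{\rm SR}}K\to c_*=\min_{0<x<1}\frac{(1+x)^2\log(1/x)}{4(1-x)},\qquad\frac{K_0^{\rm Sink}}K\to2,$$

and eventually $0.328\le K_0^{\rm SR}/K\le0.614$.

*Proof of Theorem 4.11.* The lower bound follows from Lemmas 4.6(b) and 4.7 on letting $\delta\to0$.

For the upper bound, let $r=(a-p_k)_+\le a$. Theorem 4.9 gives $\|r\|_1\le1/\theta$ eventually. Hence

$$\eta\langle\log a,p_k-a\rangle\le\eta\sum_ir_i\log\frac1{r_i}\le\eta\|r\|_1\log\frac n{\|r\|_1}\le\frac{\eta\log(n\theta)}\theta=o(1/\theta).$$

Put $\psi=\phi_k+\frac12\operatorname{sign}(p_k-a)$. Since $\rho\to1$, inequalities (1) and (4) give

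$$\langle C,Y_k\rangle-\mathrm{OT}\le\eta\log n+\langle\psi,p_k-a\rangle+o(1/\theta).$$

Let $\Phi$ denote the right side of Lemma 4.10 without its error term. It remains to show that $\Phi\le\bar G_s(x)+o(1)$. Write $\xi=\operatorname{sd}\psi$ and $z=\operatorname{sd}\phi_k+\frac12$. Since $\operatorname{sd}(\psi-\phi_k)\le\frac12$, we have $\xi\le z\le1$.

*Zero start.* Here $\operatorname{Cov}(\psi,\phi_k)\ge\xi^2-\xi/2$. By (3), $\Phi\le\xi/2-(1-x)\xi^2+o(1)$. The maximum of this quadratic over $[0,1]$ is $\bar G_0(x)$.

*Arbitrary start.* Here $\operatorname{sd}(\phi_k-\phi_{l_0})\le z$. If $\xi+z\le1$, Cauchy–Schwarz gives

$$\Phi\le(1-z)\Big(z-\frac{1-x}2\Big)\le\frac{(1+x)^2}{16}.$$

Now let $\xi+z>1$. From $\operatorname{Var}(\psi-\phi_k)\le\frac14$ we get $2\operatorname{Cov}(\psi,\phi_k)\ge\xi^2+z^2-z$, so

$$\Phi\le H(\xi,z):=x\xi z-\tfrac{1-x}2(\xi^2+z^2-z).$$

For $x\le\frac12$, the function $H$ is concave. Its tangent plane at $(\frac{1+x}4,\frac{3-x}4)$ gives

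$$H\le\frac{(1+x)^2}{16}+\frac{3x-1}4(\xi+z-1)\le\bar G_1(x).$$

For $x\ge\frac12$,

$$H=(2x-1)\xi z-\tfrac{1-x}2(\xi-z)^2+\tfrac{1-x}2z\le\tfrac{3x-1}2.\qquad∎$$

*Proof of Corollary 4.12.* Let $\kappa(x)=\log(1/x)/(1-x)$, with $\kappa(1)=1$.

*Upper bounds.* Fix $\delta>0$ and a continuity point $x_0\in(0,1]$ of $\bar G_s$. Choose

$$\eta=\frac\epsilon{2\log n},\qquad k=\lceil4(1+\delta)\bar G_s(x_0)\kappa(x_0)K\rceil,\qquad\tau=\frac{k\eta}{\log(1/x_0)},$$

with $\tau=\infty$ if $x_0=1$. Then $x\to x_0$ and $\theta\sim2(1+\delta)\bar G_s(x_0)/\epsilon$. So (R) holds, and Theorem 4.11 eventually gives $\mathcal D_s\le\epsilon$.

*Lower bounds.* Suppose $\mathcal D_s\le\epsilon$ with $k=O(K)$. Lemma 4.8 gives $\theta\to\infty$ and $\theta\le k\eta=O(1/\epsilon)$, so (R) holds. Also $\theta\le k\eta/\kappa(x)$, because $\log(1/x)\le k\eta/\tau$. Theorem 4.11 and the AM–GM inequality give

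$$k\ge(4-o(1))\,G_s(x)\kappa(x)K.$$

*Evaluation.* At $x=1$ the two bounds agree, with constant $4$ for $s=1$ and $2$ for $s=0$.

The derivative of $(1+x)^2\kappa(x)$ has the sign of $x(3-x)\log(1/x)-(1-x^2)$. Using $\log(1/x)\ge2(1-x)/(1+x)$, this is nonnegative whenever $(3x-1)(1-x)\ge0$. The minimum defining $c_*$ is therefore attained in $(0,\frac13]$, where $G_1=\bar G_1=(1+x)^2/16$. This proves the limit $c_*$.

For $s=0$, note that $\kappa$ decreases and $x\kappa(x)$ increases. Thus $4G_0\kappa$ is smallest at $x=9/16$, where it exceeds $0.328$. At $x_0=0.285$ we have $4\bar G_0\kappa<0.614$. ∎

**Remark.** Sinkhorn does worst when the rows whose potentials have risen the most become overfull at the last moment. Relaxation keeps rows with high potential underfull, and this protects against such a reversal. The comparison concerns the rounded iterate at a prescribed sweep, as in [7]. It does not cover averaging or selecting among iterates.

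## 5 Numerical values of the constants

The table evaluates the formulas above; no experiments are reported. Sweep counts are in units of $L^2\log n/\epsilon^2$, and every upper bound uses $\eta=\epsilon/(2\log n)$.

| Start | Sinkhorn | SR–Sinkhorn | Tuning for the SR upper bound |
|---|---|---|---|
| Arbitrary | $4$ | $c_*\approx0.722$ | $x\approx0.238$, $\tau\approx0.25L^2/\epsilon$ |
| Zero | $2$ | between $0.328$ and $0.614$ | $x=0.285$, $\tau\approx0.24L^2/\epsilon$ |

In both cases the penalty $\tau$ is independent of $n$ to leading order.

## 6 Conclusion

The factor $n$ in the OT distance bound of [7] can be removed. What remains is optimal in order, and its leading constant is smaller than that of Sinkhorn. We have not determined the leading constant of the functional value gap, that of $\mathcal D_s$ where $G_s\ne\bar G_s$, or that of $K_0^{\rm SR}$.

# Supplementary

Section A proves Lemmas 4.5 and 4.10. Section B proves Lemma 4.6, and Section C proves Lemmas 4.7 and 4.8.

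## A Theoretical results about upper bounds

### A.1 Progress in one sweep

Let $\tau<\infty$. We use the translation-invariant form of the dual [15],

$$\Lambda(u)=-\tau\log\langle a,e^{-u/\tau}\rangle-F(u),\qquad F(u)=\eta\sum_jb_j\log\sum_ie^{(u_i-C_{ij})/\eta}.$$

The function $F$ is convex with gradient $p(u)$. The function $\Lambda$ is concave and invariant under adding constants, and $\nabla\Lambda(u_l)=q_l-p_l$. Put

$$d_l=\Lambda(u_{l+1})-\Lambda(u_l),\qquad\zeta_l=-\log\langle q_l^\rho,p_l^h\rangle,\qquad J_l=\mathrm{KL}(p_l,q_l)+\mathrm{KL}(q_l,p_l).$$

Since $\tau h=\rho\eta$, we have $u_{l+1}-u_l=\rho\eta\log(q_l/p_l)$ up to a constant. Therefore

$$q_{l+1}=e^{\zeta_l}q_l^\rho p_l^h,\qquad\zeta_l=\rho\,\mathrm{KL}(q_{l+1},q_l)+h\,\mathrm{KL}(q_{l+1},p_l). \tag{A.1}$$

Let $T'=\operatorname{diag}(q_{l+1}/p_l)T_l$, with column sums $b'$. Then $T_{l+1}=T'\operatorname{diag}(b/b')$, and substitution into $\Lambda$ gives

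$$d_l=(\tau+\eta)\zeta_l+\eta\,\mathrm{KL}(b,b'). \tag{A.2}$$

Apply Pinsker's inequality in (A.1), followed by $\rho X^2+hY^2\ge\rho h(X+Y)^2$. This yields

$$d_l\ge\tfrac{\rho\eta}2\|p_l-q_l\|_1^2. \tag{A.3}$$

The stochastic matrix $\operatorname{diag}(1/p_l)T_l$ sends the pair of distributions $(p_l,q_{l+1})$ to $(b,b')$. The stochastic matrix $\operatorname{diag}(1/b)T_{l+1}^\top$ sends $(b,b')$ to $(p_{l+1},q_{l+1})$. Their product $P_l$ therefore satisfies

$$P_l^\top p_l=p_{l+1},\qquad P_l^\top q_{l+1}=q_{l+1}. \tag{A.4}$$

By data processing, $\mathrm{KL}(q_{l+1},p_l)\ge\mathrm{KL}(q_{l+1},p_{l+1})$ and $\mathrm{KL}(p_l,q_{l+1})\ge\mathrm{KL}(b,b')\ge\mathrm{KL}(p_{l+1},q_{l+1})$. Also $\mathrm{KL}(p_l,q_{l+1})=\rho\,\mathrm{KL}(p_l,q_l)-\zeta_l$. With (A.1) and (A.2), these give

$$d_l\ge\eta J_{l+1},\qquad\mathrm{KL}(p_{l+1},q_{l+1})\le\mathrm{KL}(p_l,q_l). \tag{A.5}$$

Finally, the probability vectors $q_{l+1}$ and $\rho q_l+hp_l$ both dominate $q_l^\rho p_l^h$, whose mass is $e^{-\zeta_l}$. Hence for every $\psi$,

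$$|\langle\psi,q_{l+1}-\rho q_l-hp_l\rangle|\le\zeta_l\operatorname{osc}\psi\le\frac{d_l}\tau\operatorname{osc}\psi. \tag{A.6}$$

### A.2 Proof of Lemma 4.5

For $l\le k$, put $\Delta_l=\Lambda(u_k)-\Lambda(u_l)\ge0$. Fix $j\le l$. Concavity and (2) give $\Delta_l\le\rho^j\|p_l-q_l\|_1$. By (A.3), $\Delta_l-\Delta_{l+1}\ge\frac12\eta\rho^{1-2j}\Delta_l^2$ for $j\le l<k$. So $1/\Delta_l$ increases by at least $\frac12\eta\rho^{1-2j}$ per step until $\Delta_l$ vanishes. Thus

$$\Delta_{j+N}\le\frac{2\rho^{2j-1}}{\eta N}\qquad(j+N\le k). \tag{A.7}$$

By (A.5), $N\eta\,\mathrm{KL}(p_k,q_k)\le\Delta_{k-N}$. Take $j=k-2N$ in (A.7). ∎

### A.3 Proof of Lemma 4.10

Under (R) we have $\eta\to0$, $\tau\to\infty$, $\rho\to1$, and eventually $2\le l_0<k$. By (A.7), and by Lemma 4.5 at sweep $l$ with $N=\lfloor l/2\rfloor$,

$$\Delta_{l_0-1}=O(\theta^{-1/2}),\qquad\|p_l-q_l\|_1=O(\theta^{-1/2})\quad(l\ge l_0). \tag{A.8}$$

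**Expansion of $q_k$.** Let $\bar a$ be the probability vector proportional to $a^\rho$. Since $a^\rho\ge a$ and $\sum_ia_i^\rho\le n^h$, we have $\bar a\ge n^{-h}a$. Hence $\|\bar a-a\|_1\le2h\log n=o(1/\tau)$. As $q_k\propto\bar ae^{-\rho\phi_k/\tau}$ and $\operatorname{osc}\phi_k\le1$, Taylor expansion gives $\|q_k-a\|_1=o(1)$ and

$$\theta\langle\psi,q_k-a\rangle=-(1-x)\operatorname{Cov}(\psi,\phi_k)+o(1). \tag{A.9}$$

It remains to bound $\langle\psi,p_k-q_k\rangle$. We do this through

$$M=\min_{l_0\le l\le k}\rho^{k-l}\sqrt{J_l}.$$

**Transporting $\psi$ backward.** Set $\psi_k=\psi-\langle\psi,p_k\rangle$ and $\psi_l=P_l\psi_{l+1}$. By (A.4) and Jensen's inequality,

$$\operatorname{osc}\psi_l\le2,\qquad\langle\psi_l,p_l\rangle=0,\qquad\langle\psi_l^2,p_l\rangle\le\langle\psi_k^2,p_k\rangle=\operatorname{Var}\psi+o(1).$$

Let $m_l=\langle\psi_l,p_l-q_l\rangle$. Equations (A.4) and (A.6) give

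$$m_{l+1}=-\langle\psi_l,q_{l+1}\rangle\le\rho m_l+2d_l/\tau.$$

Iterating and using (A.8), we get $m_k\le\rho^{k-l}m_l+O(\theta^{-3/2})$ for $l_0\le l\le k$.

The logarithmic mean is at most the arithmetic mean, so $J_l\ge\sum_i2(p_{l,i}-q_{l,i})^2/(p_{l,i}+q_{l,i})$. Cauchy–Schwarz and (A.8) give

$$m_l^2\le J_l\,\langle\psi_l^2,(p_l+q_l)/2\rangle\le J_l(\operatorname{Var}\psi+o(1)).$$

Choosing the index $l$ that attains $M$, we obtain

$$\langle\psi,p_k-q_k\rangle\le(\operatorname{sd}\psi+o(1))M+O(\theta^{-3/2}). \tag{A.10}$$

**Upper bound of $M$.** Let $g_l=\log(q_l/q_k)$ and $B_l=\langle q_l,g_l\rangle=\mathrm{KL}(q_l,q_k)$. By (2), $\operatorname{osc}g_l\le2/\tau$. Hence (A.6) gives

$$B_{l+1}\le\rho\langle q_l,g_{l+1}\rangle+h\langle p_l,g_{l+1}\rangle+2d_l/\tau^2.$$

The first inner product equals $B_l-\mathrm{KL}(q_l,q_{l+1})\le B_l$. By (A.1), (A.2) and (A.5), the second satisfies

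$$\langle p_l,g_{l+1}\rangle=\langle p_l,g_l\rangle+h\,\mathrm{KL}(p_l,q_l)+\zeta_l\le\langle p_l,g_l\rangle+(d_{l-1}+d_l)/\tau .$$

At the representative $\tau\log(a/q_l)$ of $u_l$ we have $\Lambda=-F$. Convexity of $F$ therefore gives $\Delta_l\le-\tau\langle p_l,g_l\rangle$. Since $h\le1/\tau$ eventually,

$$B_{l+1}\le\rho B_l-\frac h\tau\Delta_l+\frac{3(d_{l-1}+d_l)}{\tau^2}.$$

Put $N=k-l_0$ and iterate from $l_0$ to $k$. As $B_k=0$, (A.8) gives

$$\tau h\sum_{i=0}^{N-1}\rho^i\Delta_{k-1-i}\le\rho^N\tau^2B_{l_0}+o(1). \tag{A.11}$$

By (A.5) and the definition of $M$, we have $\Delta_{k-1-i}\ge\eta M^2\sum_{r=0}^i\rho^{-2r}$. Moreover,

$$\sum_{i=0}^{N-1}\rho^i\sum_{r=0}^i\rho^{-2r}=\frac{\rho^{1-N}(1-\rho^N)(1-\rho^{N+1})}{h^2(1+\rho)}\ge\frac{\rho^{1-N}(1-\rho^N)^2}{2h^2}.$$

Substituting in (A.11) and using $\rho\eta=\tau h$, we get

$$M^2\tau^2(1-\rho^N)^2\le\rho^{2N}\cdot2\tau^2B_{l_0}+o(1).$$

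Now $0\le\tau(\rho^N-x)\le l_0\eta=O(\sqrt\theta)$. Hence $\rho^N=x+o(1)$ and $\tau(1-\rho^N)\sim\theta$. Also $q_{l_0}\propto q_ke^{\rho(\phi_k-\phi_{l_0})/\tau}$, so Taylor expansion gives $2\tau^2B_{l_0}=\operatorname{Var}(\phi_k-\phi_{l_0})+o(1)$. Thus

$$\theta M\le x\operatorname{sd}(\phi_k-\phi_{l_0})+o(1).$$

Together with (A.9) and (A.10), this proves the lemma. ∎

## B Theoretical results about slow instances

It suffices to construct instances with costs in $[0,1+\delta]$. Rescaling the instance and $(\tau,\eta)$ by $(1-\delta)/(1+\delta)$ preserves $x$ and (R), and changes the bounds of Lemma 4.6 by $O(\delta)$.

For small $\eta$, Sinkhorn potentials follow nearly piecewise linear paths [16]. We prescribe a path and build an instance that follows it. Our marginals vary with $\theta$, so we prove the required tracking statement directly.

### B.1 Realizing a prescribed path

A *schedule* has $N$ rows, vectors $y^0,w^0\in\mathbb R^N$ with $\sum_iw_i^0=0$, and finitely many *links*. Link $e$ has a receiver row $i_e$, a donor row $j_e$, a weight $\mu_e>0$, a threshold $c_e\in[0,1]$ and a switching time $t_e\in(0,1)\cup\{2\}$. Let $\chi_e$ be the vector equal to $1$ at $i_e$, $-1$ at $j_e$, and $0$ elsewhere. For $t\in[0,1]$, put

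$$w(t)=w^0-\sum_{t_e\le t}\mu_e\chi_e,\qquad y(t)=\frac{xy^0+\int_0^tw}{x+(1-x)t}.$$

The schedule is *admissible* if, for some $\nu>0$ and all $t$ and $e$,

$$\operatorname{osc}y(t)\le1,\qquad\operatorname{sign}(t-t_e)\big(y_{i_e}(t)-y_{j_e}(t)-c_e\big)\ge\nu|t-t_e|. \tag{B.1}$$

Along the parameter sequence, the rows, links, times $t_e$ and $\nu$ stay fixed. The other data may depend on $x$ but must stay bounded.

**Lemma B.1.** Assume (R). For an admissible schedule there are an instance with $N$ rows and costs in $[0,1+\delta]$, and a start that is zero if $y^0=0$, such that

$$\theta\|p_k-a\|_1=\|w(1)\|_1/N+o(1). \tag{B.2}$$

Moreover, for every $\pi\in[0,1]$,

$$\theta(\langle C,Y_k\rangle-\mathrm{OT})\ge\frac{\|w(1)\|_1}{2N}+\frac1N\sum_e(\mathbb 1_{t_e<1}-\pi)\mu_ec_e-\frac1N\Big\|w^0-\pi\sum_e\mu_e\chi_e\Big\|_1-o(1). \tag{B.3}$$

*Proof.* **The instance.** Let $a$ be uniform, and use two kinds of columns.

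- Row $i$ has a *private column* of mass $\frac1N\big(1-(w_i^0+\sum_{j_e=i}\mu_e)/\theta\big)$. Its cost is $0$ in row $i$ and $1+\delta$ elsewhere. Its starting potential is $-y_i^0$.
- Link $e$ has a column of mass $\mu_e/(N\theta)$. Its cost is $0$ in row $j_e$, $c_e$ in row $i_e$, and $1+\delta$ elsewhere. Its starting potential is $-y^0_{j_e}$.

The masses sum to one and are eventually positive. By (B.1) at $t=0$, we have $\min_j(C_{ij}-v_j^{(0)})=y_i^0$. Hence $\operatorname{osc}(u_0-y^0)=o(1)$.

Let $X(t)$ be the plan that gives each private column to its row, and gives link column $e$ to the donor if $t<t_e$ and to the receiver otherwise. Its row sums are $(1-w(t)/\theta)/N$.

By (R), $e^{-\delta/(2\eta)}=o(1/\theta)$. So if $\operatorname{osc}(u-y(t))=o(1)$, the private columns of $T(u)$ and $X(t)$ agree up to $o(1/\theta)$. If also $t$ is at distance at least a fixed $\alpha>0$ from every $t_e$, then (B.1) gives the same for the link columns. Link columns have total mass $O(1/\theta)$. Consequently,

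$$\theta\log\big(a/p(y(t))\big)-w(t)$$

is uniformly $O(1)$ on $[0,1]$, and uniformly $o(1)$ at distance at least $\alpha$ from the switching times.

**Tracking.** Let $t^{(l)}=\frac\eta\theta\sum_{r=0}^{l-1}\rho^{k-r}$ for $0\le l\le k$. These points partition $[0,1]$ with mesh $o(1)$, and $x+(1-x)t^{(l)}=\rho^{k-l}$. Therefore

$$\rho^{k-l-1}y(t^{(l+1)})=\rho^{k-l}y(t^{(l)})+\int_{t^{(l)}}^{t^{(l+1)}}w,\qquad\rho^{k-l-1}u_{l+1}=\rho^{k-l}S(u_l).$$

Put $E_l=\rho^{k-l}\operatorname{osc}(u_l-y(t^{(l)}))$. Nonexpansiveness of $S$ gives

$$E_{l+1}\le E_l+\int_{t^{(l)}}^{t^{(l+1)}}\operatorname{osc}\Big(\theta\log\frac a{p(y(t^{(l)}))}-w(t)\Big)dt .$$

Summing yields $E_k\le O(\alpha)+o(1)$ for every $\alpha>0$, so $E_k\to0$. No switching time equals $1$. Hence $\|T_k-X(1)\|_1=o(1/\theta)$ in the entrywise $\ell_1$ norm, which proves (B.2).

**Rounding.** Rounding removes a fraction $O(1/\theta)$ of each overfull row, and such a row has mass $O(1/\theta)$ outside its private column. Up to $O(\theta^{-2})$, the removed mass thus comes from zero-cost entries in private columns of overfull rows. It is returned to the same columns in underfull rows, where the cost is $1+\delta$. Hence

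$$\theta\langle C,Y_k\rangle\ge\frac1N\sum_{t_e<1}\mu_ec_e+\frac{\|w(1)\|_1}{2N}-o(1).$$

To bound $\mathrm{OT}$ from above, modify $X(0)$ by moving a fraction $\pi$ of each link column to its receiver. Round this plan and apply (1) with $1+\delta\le2$. Subtracting the resulting bound gives (B.3). ∎

### B.2 Two-row instances

Take $N=2$, $y^0=\frac s2(-1,1)$ and $w^0=\omega(1,-1)$ with $\omega>0$. If no link switches, $y_1-y_2$ increases from $-s$ to $2\omega-sx$.

With $\omega=(1+sx)/2$ and no links, the schedule is admissible. Equation (B.2) then proves Lemma 4.6(a).

Next take $\omega=(1+sx)/4$ and one link with receiver $1$ and donor $2$. Set $\mu_e=\omega$, $c_e=(1-sx)/2+\delta$ and $t_e=2$. This schedule is admissible with $\nu=\delta/2$. With $\pi=1$, (B.3) gives

$$\theta(\langle C,Y_k\rangle-\mathrm{OT})\ge\frac\omega2(1-c_e)-o(1)=\frac{(1+sx)^2}{16}-O(\delta).$$

This is the first term of $G_s$.

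### B.3 The counter-current instance

The second term of $G_s$ matters only when $x\ge1/(2+s)$, which we now assume. We let one group of rows rise and another fall, and exchange their velocities just before sweep $k$. The idea comes from thermodynamics: two bodies cut into small pieces can almost swap temperatures through successive pairwise contacts [17].

Fix a large integer $Q\ge1/\delta$, and set

$$\omega=\frac{1+sx}2,\qquad\beta=2\omega-(1-x)=(1+s)x,\qquad\mu=\frac\beta{Q+2},\qquad\lambda=Q^{-2}.$$

Then $\beta\ge\frac12$ and $\beta-\omega=\frac{(2+s)x-1}2\in[0,1]$.

There are $N=2Q^2$ rows, called $A_i$ and $B_i$ for $1\le i\le Q^2$. Set $(y^0,w^0)=(-s/2,\omega)$ on the $A$ rows and $(s/2,-\omega)$ on the $B$ rows. For each pair with $1\le j-i\le Q$, create a link of weight $\mu$ with receiver $A_i$ and donor $B_j$. Number the links $e=1,2,\dots$ in lexicographic order of $(i,j)$, and put $t_e=1-\lambda^e$ for all $e\ge1$. These data determine $y$. Define

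$$D_e(t)=y_{A_i}(t)-y_{B_j}(t),\qquad c_e=D_e(t_e).$$

**Range of the path.** Each row has at most $Q$ links, so $\omega-\beta\le w_{A_i}\le\omega$. The upper bound gives $y_{A_i}\le\frac12$, because $\omega t-sx/2\le\frac12(x+(1-x)t)$. On $[0,t_1]$, the function $y_{A_i}$ increases from $-s/2$. On $[t_1,1]$ it equals $\frac12-O(\lambda)$. The same statements hold for $-y_{B_j}$. Hence $\operatorname{osc}y\le1$ and $c_e\in[1-O(\lambda),1]$.

**Each threshold is crossed once.** Away from switching times,

$$D_e'=\frac{w_{A_i}-w_{B_j}-(1-x)D_e}{x+(1-x)t}.$$

In particular $|D_e'|\le9$, since $x\ge\frac13$. Before time $t_{e+1}$, only links numbered at most $e$ have switched. At most $j-i$ of them meet $A_i$, and at most $Q-(j-i)+1$ meet $B_j$. Therefore, on $[0,t_{e+1})$,

$$D_e'\ge2\omega-(Q+1)\mu-(1-x)=\mu .$$

For $t\ge t_{e+1}$ and $Q$ large,

$$D_e(t)-c_e\ge\mu\lambda^e(1-\lambda)-9\lambda^{e+1}\ge\tfrac\mu2\lambda^e\ge\tfrac\mu2(t-t_e).$$

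Thus (B.1) holds with $\nu=1/(4(Q+2))$.

**The gap.** All but $2Q$ of the $2Q^2$ rows have exactly $Q$ links. With $\pi=\omega/\beta\le1$, it follows that

$$\frac{\|w(1)\|_1}N=\beta-\omega+O(1/Q),\qquad\frac1N\sum_e\mu c_e=\frac\beta2+O(1/Q),\qquad\frac1N\Big\|w^0-\pi\sum_e\mu\chi_e\Big\|_1=O(1/Q).$$

By (B.3), eventually

$$\theta(\langle C,Y_k\rangle-\mathrm{OT})\ge\frac{\beta-\omega}2+(1-\pi)\frac\beta2-O(1/Q)=\frac{(2+s)x-1}2-O(\delta).$$

Taking the better of this instance and the one in Section B.2 proves Lemma 4.6(b). ∎

## C Theoretical results about the entropic error and the parameter range

### C.1 Proof of Lemma 4.7

Let $n_0$ bound the size of the given instances. Put $m=\lfloor n/n_0\rfloor$ and $c=\min\{\delta,\eta(\log m-\log\log m)\}$. Split each row and column into $m$ copies of equal mass, and copy the starting potentials. Use the costs

$$\tilde C_{(i,r),(j,r')}=C_{ij}+c\,\mathbb 1_{r\ne r'} .$$

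Let $\Pi$ be the probability matrix proportional to $\exp(-c\mathbb 1_{r\ne r'}/\eta)$. Its marginals are uniform. Its off-diagonal mass tends to one, because $(m-1)e^{-c/\eta}\to\infty$.

By induction, the new row potentials are copies of the old ones up to a constant, and the new iterate is $T_k\otimes\Pi$. This adds $(1-o(1))c$ to $f$. The mass retained by rounding still has law $\Pi$ in $(r,r')$, while the added mass is uniform in $(r,r')$. So the rounded cost also grows by $(1-o(1))c$. Neither optimal value increases, as one sees by tensoring an optimizer with $I/m$. Finally, $c\sim\min\{\delta,\eta\log n\}$. ∎

### C.2 Proof of Lemma 4.8

Apply Lemma 4.7 with $\delta=1$ to the $1\times1$ instance of cost zero. This gives $\eta\log n\le(1+o(1))\epsilon$, and in particular $\eta\to0$.

Suppose $\theta\le\theta_0$ along a subsequence, where $\theta_0\ge1$. Put $\gamma=1/(40\theta_0)$, and use the zero start with

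$$a=(\tfrac12,\tfrac12),\qquad b=(\tfrac12-\gamma,\tfrac12,\gamma),\qquad C=\begin{pmatrix}0&1&1/2\\1&0&0\end{pmatrix}.$$

Let $z_l=u_{l,1}-u_{l,2}$, so that $|z_0|\le\eta\log3$. While $|z_l|\le\frac14$, the iterate $T_l$ is uniformly within $o(1)$ of the zero-cost plan, whose row sums are $(\frac12-\gamma,\frac12+\gamma)$. In that case $|z_{l+1}|\le\rho(|z_l|+5\gamma\eta)$. By induction, $|z_l|\le o(1)+5\gamma\theta<\frac14$ for all $l\le k$.

Hence $T_k$ converges to the zero-cost plan. The rounding of that plan costs $\gamma(1+\gamma)/(1+2\gamma)\ge3\gamma/4$, whereas $\mathrm{OT}\le\gamma/2$. So $\mathcal D_s$ does not tend to zero. The marginal constraint gap tends to $2\gamma$, so (5) shows that $\mathcal F_s\to\infty$ if $\tau\to\infty$. Either hypothesis is contradicted, and therefore $\theta\to\infty$. ∎
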